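# The price of safe prediction for incomplete models

Claude

*Autonomous unpublished manuscript*

## Motivation

A forecaster can have small expected error and still fail on data that pass every effective test of typicality. Solomonoff's predictor is an example. Milovanov asks whether such failures can be removed without losing performance. He studies this question for sources that are computable in full.

A forecaster used for many tasks faces a harder situation. Each task may follow a simple law while the stream of tasks follows none. We then want a guarantee for every task whose own data are typical, whatever happens in the others. A simple law of this kind is *every r-th bit is a fair coin toss*.

*Milovanov, Prediction and MDL for infinite sequences, UAIASI reading group, 9 November 2026; see also arXiv:2005.03467.*

## Challenge

Can a single predictor of binary sequences

1. match Solomonoff's bound on expected error, and
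2. converge on every sequence that is Martin-Löf random for a computable, possibly incomplete, model?

We prove that **no predictor does both**, computable or not (Theorem 4). The conflict appears even if the first requirement covers only computable measures and the second covers only the coin-tossing laws above.

We then determine the trade-off over all computable incomplete models (Theorems 6 and 8). Let $k$ bound the complexity of the model, and let $s$ bound its complexity plus the randomness deficiency of the sequence. For total squared error, the answer includes these cases:

| Required expected error | Best possible bound on individual random sequences |
|---|---|
| $O(k)$ | none: convergence fails |
| $O(k\log k)$ | $2^{2^{2^{s\pm O(\log s)}}}$ |
| $O(k^{1+a})$, for fixed $a>0$ | $2^{2^{s/a\pm O(\log s)}}$ |
| no requirement | $2^{s\pm O(\log s)}$ |

The predictors attaining these bounds are not claimed to be computable. The lower bounds use incomplete models and programs with no time limit. They do not apply when only complete measures, or only clocked programs, are considered.

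## Incomplete models and prediction error

Logarithms are binary, $\varepsilon$ is the empty string, and $w\sqsubseteq x$ means that $w$ is a prefix of $x$. The *position* of a bit is the length of the history before it.

A **model** is a total computable function $\Phi$ that assigns to each history $x$ a nonempty closed interval $\Phi(x)\subseteq[0,1]$ with rational endpoints. Where $\Phi(x)=[0,1]$, the model makes no claim. Let $K(\Phi)$ be the least length of a self-delimiting program for $\Phi$, so that $\sum_\Phi2^{-K(\Phi)}\le1$.

A measure $P$, not necessarily computable, **obeys** $\Phi$ if $P(1\mid x)\in\Phi(x)$ whenever $P(x)>0$.

We use two examples throughout.

- A computable measure $P$, with rational values computed exactly, gives a model of complexity at most $K(P)+O(1)$. Its interval is $\{P(1\mid x)\}$ if $P(x)>0$, and $[0,1]$ otherwise.
- For $0\le i<r$, the model $F_{r,i}$ equals $\{1/2\}$ when $|x|\equiv i\pmod r$, and $[0,1]$ otherwise.

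A **predictor** is any function $h$ from histories to $[0,1]$. Its total error is

$$L_h(\omega,\Phi)=\sum_{n\ge0}\operatorname{dist}\big(h(\omega_{1:n}),\Phi(\omega_{1:n})\big)^2 .$$

For a computable measure this is the usual sum of squared errors.

## Martin-Löf randomness for a model

A **$\Phi$-test** is a lower semicomputable function $T$ with values in $[0,\infty]$ such that $T(\varepsilon)\le1$ and

$$T(x)\ge(1-p)\,T(x0)+p\,T(x1)\qquad\text{for all }p\in\Phi(x). \tag{1}$$

Here $0\cdot\infty=0$.

The usual construction gives a universal test. Let machine $e$, with oracle $\Phi$, enumerate an increasing sequence of nonnegative rational functions of finite support. Replace each function by its least majorant satisfying (1), and stop before the value at $\varepsilon$ exceeds 1. Sum the limits with weights $2^{-K(e)}$. The result $U_\Phi$ has two properties:

- It is a $\Phi$-test, lower semicomputable uniformly in a program for $\Phi$.
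- A $\Phi$-test enumerated by a self-delimiting $j$-bit program with oracle $\Phi$ is at most $2^{j+O(1)}U_\Phi$.

Put

$$d(x\mid\Phi)=\max\Big\{0,\ \max_{w\sqsubseteq x}\log U_\Phi(w)\Big\},\qquad D(\omega\mid\Phi)=\sup_n d(\omega_{1:n}\mid\Phi).$$

The sequence $\omega$ is **$\Phi$-random** if $D(\omega\mid\Phi)<\infty$. For a computable measure this is ordinary Martin-Löf randomness. For $F_{r,i}$ it is on-line randomness, which agrees with Levin's uniform randomness for the class of measures obeying $F_{r,i}$.

If $P$ obeys $\Phi$, Ville's inequality gives

$$P\{\omega: D(\omega\mid\Phi)\ge j\}\le2^{-j}. \tag{2}$$

For $B\ge1$, the **stopped test** $T^{[B]}(x)$ equals $B$ if $T(w)>B$ for some $w\sqsubseteq x$, and equals $T(x)$ otherwise. It is again a $\Phi$-test.

Call $h$ **safe** if $\operatorname{dist}(h(\omega_{1:n}),\Phi(\omega_{1:n}))\to0$ for every model $\Phi$ and every $\Phi$-random $\omega$. The two quantities in the table are

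$$A_h(k)=\sup\{\mathbb E_PL_h(\cdot,\Phi):K(\Phi)\le k,\ P\text{ obeys }\Phi\},$$

$$W_h(s)=\sup\{L_h(\omega,\Phi):K(\Phi)+D(\omega\mid\Phi)\le s\}.$$

If $W_h(s)$ is finite for all $s$, then $h$ is safe.

*Chernov–Shen–Vereshchagin–Vovk, On-line probability, complexity and randomness (2008). De Cooman–De Bock, Randomness is inherently imprecise, arXiv:2103.00071. De Cooman–Persiau–De Bock, Randomness and imprecision, arXiv:2308.13462.*

## Earlier guarantees and negative results

**Theorem 1 (Solomonoff, 1978).** *The normalized universal predictor has expected total squared error $O(K(P))$ under every computable measure $P$.*

**Theorem 2 (Lattimore–Hutter, 2015).** *For each universal mixture there is a sequence, Martin-Löf random for the fair coin, along which its forecasts do not tend to $1/2$.*

**Theorem 3 (Milovanov).** *MDL over all computable measures, with complexity penalty $\alpha>1$, has finite total squared error on each sequence that is Martin-Löf random for a computable measure.*

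Hutter and Muchnik had proved Theorem 2 for one universal semimeasure. They had also constructed another predictor that converges on all random sequences of computable measures. So for complete models, a change of predictor restores convergence.

Lattimore, Hutter and Gavane showed that the normalized universal predictor learns deterministic patterns on selected bits. Bauwens and Kuznetsov bounded its total squared error on those bits. Kosoy obtained almost-sure convergence for countable families of incomplete models. Kusum bounded the expected squared error of a reflective Solomonoff predictor under computable interval constraints.

These results do not cover every random sequence of a stochastic incomplete model. In that setting we obtain negative results for all predictors.

*Solomonoff, IEEE Trans. Inf. Theory 24 (1978). Hutter–Muchnik, Theor. Comput. Sci. 382 (2007), Theorems 6 and 11. Lattimore–Hutter, Theor. Comput. Sci. 588 (2015). Lattimore–Hutter–Gavane, arXiv:1107.5531. Bauwens–Kuznetsov, arXiv:2610.18632. Kosoy, arXiv:1705.04630. Kusum, arXiv:2611.14454.*

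## Solomonoff's bound rules out safety

**Theorem 4.** *Let $h$ be any predictor and let $C\ge1$. Suppose that, for infinitely many $k$, every computable measure $P$ with $K(P)\le k$ satisfies $\mathbb E_PL_h(\cdot,P)\le Ck$.*

*Fix a rational $\theta\in(0,1/4)$ and an integer $r\ge144\,C/\theta^3$. Then there is a sequence $\omega$ such that:*

1. *$\omega$ is $F_{r,i}$-random for every $i<r$;*
2. *on a set of positions of upper density at least $\theta/24$, the predictor gives probability at most $2\theta$ to the bit that occurs.*

*In particular, $h$ is not safe.*

Thus a predictor satisfying Theorem 1 is confidently wrong about fair coin tosses with positive upper frequency. Some residue class contains infinitely many of these positions, and there $|h-1/2|\ge1/2-2\theta$. This gives the last assertion.

## The main tool: a predictable block that the tests barely exploit

Fix integers $r\ge2$ and $m\ge1$, and rationals $\delta>0$ and $\theta\in[0,1/2)$. For each $i<r$, let $T_i$ be an $F_{r,i}$-test, with computable rational approximations $T_i^t$ increasing to it. Put

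$$V=\sum_iT_i,\qquad V^t=\sum_iT_i^t.$$

Each $T_i$ is a supermartingale for the fair coin, so all values are finite.

We consider rational distributions on strings of a fixed length. Write $\mu\nu$ for the law of the concatenation of independent samples. Let $\lambda$ be uniform on $\{0,1\}^{rm}$. For $y\in\{0,1\}^{rm}$, let $\nu_y$ be the law of $y$ after each bit is flipped independently with probability $\theta$.

Call a pair $(\mu,b)$, with $b$ rational, **active** if

$$\mathbb E_{\mu\lambda}V>b-\delta.$$

Its **activation stage** is then the least $t$ with $\mathbb E_{\mu\lambda}V^t>b-\delta$.

**Lemma 5.** *From an active pair $(\mu,b)$ one can compute a word $y\in\{0,1\}^{rm}$ such that*

$$\mathbb E_\mu V\le b\quad\Longrightarrow\quad\mathbb E_{\mu\nu_y}V\le b+(2^m-1)\delta .$$

So we can either append fair bits and lower the bound by $\delta$, or append $rm$ predictable bits at a cost independent of $r$.

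**Proof.** Find the activation stage $t$. Let $\nu_y^i$ be $\nu_y$ with its $m$ bits at positions congruent to $i$ made fair. Then $\nu_y\le2^m\nu_y^i$ pointwise. Also $\mathbb E_{\mu\nu_y^i}T_i\le\mathbb E_\mu T_i$, by (1). Since $T_i-T_i^t\ge0$,

$$\mathbb E_{\mu\nu_y}(T_i-T_i^t)\le2^m\,\mathbb E_{\mu\nu_y^i}(T_i-T_i^t)\le2^m\big(\mathbb E_\mu T_i-\mathbb E_{\mu\nu_y^i}T_i^t\big).$$

Summing over $i$ gives

$$\mathbb E_{\mu\nu_y}V\le2^m\,\mathbb E_\mu V+u(y),\qquad u(y)=\mathbb E_{\mu\nu_y}V^t-2^m\sum_i\mathbb E_{\mu\nu_y^i}T_i^t .$$

The rational numbers $u(y)$ are computable. Output the first minimizer $y$.

Averaging $\nu_y$ or $\nu_y^i$ over all $y$ gives $\lambda$. Hence the average of $u$ is $-(2^m-1)\mathbb E_{\mu\lambda}V^t$, which is below $-(2^m-1)(b-\delta)$. If $\mathbb E_\mu V\le b$, the minimizer therefore satisfies

$$\mathbb E_{\mu\nu_y}V\le2^mb-(2^m-1)(b-\delta)=b+(2^m-1)\delta.\qquad\square$$

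The lemma builds on Muchnik's paradox: a non-random sequence can resist all enumerable bettors restricted to even positions or to odd positions. For two bettors, Barmpalias and Liu use the observation that capital enumerated late can at most double in a block where its owner bets once. We add averaging over all blocks, which handles any number of bettors and any distribution of histories.

*Muchnik, Algorithmic randomness and splitting of supermartingales (2009). Bauwens, Asymmetry of the Kolmogorov complexity of online predicting odd and even bits (2014). Barmpalias–Liu, arXiv:2201.07007, Lemma 4.4.*

## Proof of Theorem 4: three steps

Take $m=1$ and

$$T_i=\sum_{j\ge1}2^{-j}\,U_{F_{r,i}}^{[4^j]}.$$

If $U_{F_{r,i}}$ is unbounded along $\omega$, then $T_i(\omega_{1:n})\to\infty$. For part 1 it therefore suffices to keep $V$ bounded on infinitely many prefixes.

Call a bit a *surprise* if $h$ gave it probability at most $2\theta$. Fix a string $x$ and a rational $\eta>0$. We find a proper extension $z$ with at least $\theta|z|/24$ surprises and with $V(z)\le V(x)+16\eta$.

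**1. Many rounds are active.** Choose a rational $a$ with $a\le\inf_{w\sqsupseteq x}V(w)<a+\eta$. Then choose $x_0\sqsupseteq x$ with $V(x_0)\le a+\eta$. Let $R$ be a large integer and put $\delta=3\eta/R$.

Start with $\mu$ concentrated on $x_0$ and with $b=a+\eta$. Repeat the following $R$ times.

- If $(\mu,b)$ is active, replace it by $(\mu\nu_y,\,b+\delta)$, with $y$ from Lemma 5.
- Otherwise replace it by $(\mu\lambda,\,b-\delta)$.

The inequalities $a\le\mathbb E_\mu V\le b$ hold throughout. If $N$ rounds are active, the final bound is $b=a+\eta+(2N-R)\delta$. It follows that

$$N\ge R/3,\qquad \mathbb E_\mu V\le a+4\eta .$$

**2. The source costs one bit per round.** Let $P$ be the final $\mu$ followed by fair bits. To compute $P$, it suffices to know which rounds were active, because the searches for their activation stages halt. Thus

$$K(P)\le R+2\log R+O(1),$$

where the constant does not depend on $R$.

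Take a large $k$ from the hypothesis and set $R=\lfloor k/2\rfloor$. Then $K(P)\le k\le3R$, so $\mathbb E_PL_h(\cdot,P)\le3CR$.

**3. The predictor follows this source.** Draw $z$ from the final $\mu$. For large $R$, each of the following fails with probability at most $1/4$:

- $V(z)\le a+16\eta$, by Markov's inequality for $V-a\ge0$;
- the squared error of $h$ relative to $P$ along $z$ is at most $12CR$, again by Markov's inequality;
- at least $\theta Nr/2\ge\theta Rr/6$ bits of the active blocks are flipped, by Chebyshev's inequality.

Fix $z$ with all three properties. A flipped bit has conditional $P$-probability $\theta$. If it is not a surprise, it contributes more than $\theta^2$ to the error. The number of surprises is therefore at least

$$\frac{\theta Rr}{6}-\frac{12CR}{\theta^2}\ge\frac{\theta Rr}{12}.$$

For large $R$ we have $|z|=|x_0|+Rr\le2Rr$, so $z$ is the required extension.

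**Conclusion.** Start from $\varepsilon$ and extend repeatedly, with $\eta=1/2,1/4,\dots$. Each resulting prefix $z$ has $V(z)\le r+16$ and at least $\theta|z|/24$ surprises. Their limit is the required $\omega$. $\square$

## Every predictor has exponential error on some random sequence

Dropping all requirements on expected error still leaves an exponential cost.

**Theorem 6.** *There is $c>0$ with the following property. For all sufficiently large $k$ and every predictor $h$, there are a model $\Phi$ and a sequence $\omega$ with*

$$K(\Phi)\le k,\qquad D(\omega\mid\Phi)\le3,\qquad L_h(\omega,\Phi)\ge c\,2^k/k^2 .$$

In the previous proof, one program described all the active blocks. We now give each block its own model, described by little more than the number of its round. The difficulty is to make these models total.

**Lemma 7.** *Let $\ell\ge2$, $m\ge1$ and $\kappa\ge0$ be integers, and put $r=2^\ell$. There is a sequence $\omega$ such that every predictor $h$ satisfies at least one of the following.*

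- **(a)** *$L_h(\omega,\Psi)\ge rm/32$ for some model $\Psi$ that is obeyed by the point mass on $\omega$ and has $K(\Psi)\le\kappa+m+K(\ell,m,\kappa)+O(1)$.*
- **(b)** *$L_h(\omega,F_{r,i})\ge2^\kappa m/16$ for some $i$ with $D(\omega\mid F_{r,i})\le3$.*

**Proof.** Use Lemma 5 with $\theta=0$, with $T_0=0$, and with $T_i=U_{F_{r,i}}^{[8]}$ for $1\le i<r$. A bit at a position divisible by $r$ now cannot increase $V$, whatever its value. We use such bits as flags. Put

$$N=2^\kappa,\qquad \delta=r\,2^{-\kappa-m},\qquad R=2^{\kappa+m+1}.$$

**1. A tree of states.** For certain binary strings $\alpha$ we define a state $(\mu_\alpha,b_\alpha)$. The distribution $\mu_\alpha$ lives on strings of a length $n_\alpha$ divisible by $r$. Initially $n_\varepsilon=0$ and $b_\varepsilon=r$. Suppose that state $\alpha$ is defined.

- State $\alpha0$ is always defined. Append $rm$ fair bits, the flag 0, and $r-1$ fair bits. Put $b_{\alpha0}=b_\alpha-\delta$.
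- State $\alpha1$ is defined if state $\alpha$ is active. Append the word $y_\alpha$ from Lemma 5 and the flag 1. Then append fair bits until the length is divisible by $r$ and is at least the activation stage of $\alpha$. Put $b_{\alpha1}=b_\alpha+(2^m-1)\delta$.

Every defined state is computable from $\alpha,\ell,m,\kappa$.

If $\alpha\ne\alpha'$ have equal length, no sequence has prefixes in the supports of both $\mu_\alpha$ and $\mu_{\alpha'}$. Indeed, their first disagreement places opposite flags at the same position.

**2. The true branch.** Define $\beta$ by setting $\beta_j=1$ exactly when state $\beta_{1:j-1}$ is active. Along this branch, $0\le\mathbb E_\mu V\le b$.

If the first $R$ bits of $\beta$ contained fewer than $N$ ones, the bound after $R$ rounds would be less than $r+N2^m\delta-R\delta=0$. So we may cut $\beta$ just after its $N$-th one, with $|\beta|\le R$. Then $b_\beta\le r+N2^m\delta=2r$.

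Choose $z$ in the support of $\mu_\beta$ with $V(z)\le2r$. Extend it to $\omega$ without ever increasing $V$. A test that has been stopped keeps the value 8, so at most $r/4$ tests are stopped along $\omega$.

Let $S\subseteq\{1,\dots,r-1\}$ index the other tests. Then $|S|\ge r-1-r/4\ge r/2$, and $D(\omega\mid F_{r,i})\le3$ for all $i\in S$.

**3. One total model for each active round.** Define computable approximations $\beta^t\in\{0,1\}^R$. Set $\beta^t_j=1$ exactly when state $\beta^t_{1:j-1}$ has an activation stage at most $t$.

Inactive states never appear active. Hence $\beta\sqsubseteq\beta^t$ for all large $t$. The padding in step 1 also gives, for $j\le|\beta|$,

$$t\ge n_{\beta_{1:j-1}}\quad\Longrightarrow\quad\beta^t_{1:j-1}=\beta_{1:j-1}. \tag{3}$$

For each $j$ with $\beta_j=1$, define $\Psi_j(w)$ as follows. Find the least $t\ge|w|$ with $\beta_j^t=1$, and put $\alpha=\beta^t_{1:j-1}$. If $w$ is a string in the support of $\mu_\alpha$ followed by a proper prefix of $y_\alpha$, output the singleton containing the next bit of $y_\alpha$. Otherwise output $[0,1]$.

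The search always halts, so $\Psi_j$ is a model. Its complexity is at most $\log R+K(\ell,m,\kappa)+O(1)$.

Let $w$ be a prefix of $\omega$. If $\Psi_j$ makes a claim at $w$, then $\omega$ has a prefix in the support of $\mu_\alpha$. The flags force $\alpha=\beta_{1:j-1}$. So the claim concerns the true block of round $j$, and it is correct. Conversely, if the next bit after $w$ belongs to that block, then (3) shows that $\Psi_j$ predicts it.

Thus the point mass on $\omega$ obeys each of these $N$ models. They predict $N$ disjoint blocks of length $rm$.

**4. Counting the conflicts.** Each block has $m|S|$ positions whose residue lies in $S$. At such a position, one model says $1/2$ and another gives a bit $\xi$. For every forecast $p$,

$$(p-1/2)^2+(p-\xi)^2\ge1/8.$$

Therefore

$$\sum_{j:\,\beta_j=1}L_h(\omega,\Psi_j)+\sum_{i\in S}L_h(\omega,F_{r,i})\ge Nm|S|/8 .$$

One of the two sums is at least $Nm|S|/16$. The first case gives (a), and the second gives (b). $\square$

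**Proof of Theorem 6.** Apply Lemma 7 with $m=1$ and $\kappa=\ell$. In either case the model has complexity at most $\ell+2\log\ell+O(1)$, and the error is at least $2^\ell/32$. In case (a), inequality (1) prevents $U_\Psi$ from increasing along $\omega$, so $D(\omega\mid\Psi)=0$. Take $\ell=k-2\lceil\log k\rceil-c'$ for a sufficiently large constant $c'$. $\square$

## The trade-off between expected and individual error

Call $g:\mathbb N\to[1,\infty)$ an **overhead** if it is nondecreasing and unbounded, with $g(0)=1$ and $g(k+1)\le2g(k)$. For real $s\ge0$, put

$$G(s)=\min\{k:g(k)\ge2^s\}.$$

Since $g(k)\le2^k$, we have $G(s)\ge s$.

**Theorem 8.** *Let $g$ be an overhead.*

1. *There is a safe predictor $h$ with*
$$A_h(k)=O\big(k\,g(k)\big),\qquad W_h(s)=O\big(G(s)\,2^{G(s)}\big).$$
2. *Every predictor with $A_h(k)=O(k\,g(k))$ satisfies*
$$\log W_h(s)\ge(1-o(1))\,G(s-6\log s).$$

**Corollary 9.** *Let $f:\mathbb N\to(0,\infty)$. A safe predictor with $A_h(k)=O(f(k))$ exists if and only if $f(k)/k\to\infty$.*

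**Proof.** If $f(k)/k$ does not tend to infinity, Theorem 4 applies to every predictor with $A_h=O(f)$. Otherwise define $g(0)=1$ and

$$g(k)=\min\Big\{2g(k-1),\ \max\big\{1,\ \inf_{j\ge k}f(j)/j\big\}\Big\}.$$

This is an overhead, and $kg(k)\le f(k)$ for large $k$. Apply part 1 of Theorem 8. $\square$

The middle rows of the opening table come from $g(k)=\log(k+2)$ and $g(k)=(1+k/(2a))^a$. The last row combines $g(k)=2^k$ with Theorem 6.

## Proof of the lower bound: a choice of parameters

Suppose that $A_h(k)\le Ckg(k)$ for large $k$. For a large integer $s$, put

$$k=G(s-6\log s)-1,\qquad \ell=s-\lceil3\log s\rceil,$$

$$m=\lceil k/s\rceil,\qquad \kappa=k-m-\lceil7\log k\rceil .$$

Then $k\ge s/2$, $g(k)<2^s/s^6$, and $r=2^\ell\ge2^s/(2s^3)$. Also $K(\ell,m,\kappa)\le6\log k+O(1)$.

For large $s$, a model $\Psi$ as in Lemma 7(a) therefore has complexity at most $k$. The point mass on $\omega$ obeys it, so

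$$L_h(\omega,\Psi)\le A_h(k)\le\frac{Ck\,2^s}{s^6}<\frac{k\,2^s}{64s^4}\le\frac{rm}{32}.$$

This excludes (a), so (b) holds. Since $K(F_{r,i})+3\le\ell+2\log\ell+O(1)\le s$, we obtain $W_h(s)\ge2^\kappa/16$. Finally, $\kappa=(1-o(1))k$. This proves part 2 of Theorem 8. $\square$

## Proof of the upper bound: five steps

Give each model the score

$$\sigma_\Phi(x)=K(\Phi)+\big\lfloor d(x\mid\Phi)/2\big\rfloor\in\mathbb N\cup\{\infty\}.$$

This adapts Milovanov's MDL score with $\alpha=2$, using deficiency in place of the code length of the data. Scores never decrease along a sequence. At most $2^s$ models ever have score at most $s$.

A model of score $\sigma$ will defer to the models of score at most $\log g(\sigma)$. There are at most $g(\sigma)$ of these, which controls its expected error. On the other hand, all but finitely many models defer to any model of bounded score, which gives safety.

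**1. Models with small scores rarely conflict.** Write $\operatorname{gap}(I,J)$ for the distance between two intervals. We claim that, for an absolute constant $c$,

$$\sum_{w\sqsubseteq x}\operatorname{gap}\big(\Phi(w),\Psi(w)\big)^2\le8\sigma_\Phi(x)+8\sigma_\Psi(x)+c. \tag{4}$$

This is an interval version of Vovk's theorem on two computable measures, whose quantitative form Milovanov uses for MDL.

Start two capitals $T$ and $T'$ at 1, and leave them unchanged where the intervals meet. Suppose that $a=\max\Phi(w)<b=\min\Psi(w)$, and put $\gamma=b-a$. On seeing the next bit $\xi$, multiply $T$ by $1+\gamma(\xi-a)/2$ and $T'$ by $1+\gamma(b-\xi)/2$. Exchange the roles when $\Psi(w)$ lies below $\Phi(w)$.

Then $T$ is a $\Phi$-test and $T'$ is a $\Psi$-test. The product of the two factors is

$$1+\frac{\gamma^2}{2}+\frac{\gamma^2}{4}(\xi-a)(b-\xi)\ \ge\ 1+\frac{\gamma^2}{4}\ \ge\ 2^{\gamma^2/4}.$$

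Universality gives $\log T(x)\le K(\Psi)+d(x\mid\Phi)+O(1)$, and symmetrically for $T'$. Adding these bounds proves (4), since the term $w=x$ is at most 1.

For real $s\ge0$, define

$$\Delta_s(\Phi,x)=\max\{\operatorname{gap}(\Phi(x),\Psi(x)):\sigma_\Psi(x)\le s\},$$

with the empty maximum equal to 0. Suppose that $\sigma_\Phi\le\tau$ along $\omega$. Apply (4) to each $\Psi$ on the initial segment where $\sigma_\Psi\le s$. This gives

$$\sum_n\Delta_s(\Phi,\omega_{1:n})^2\le2^s(8s+8\tau+c). \tag{5}$$

**2. Nested consensus intervals.** Fix $x$, and list the models of finite score in nondecreasing order of score. Start with the interval $[0,1]$ and process the list. If the current interval meets the next model's interval, take their intersection. Otherwise keep only the endpoint of the current interval that is nearest to it.

Let $I_s(x)$ be the result after all models of score at most $s$ have been processed. These closed intervals are nested, so their intersection $I_\infty(x)$ is nonempty. For finite $s$ they have two properties:

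- **(i)** $\operatorname{gap}(\Phi(x),I_s(x))\le\Delta_s(\Phi,x)$ for every model $\Phi$.
- **(ii)** If $\sigma_\Phi(x)\le s$, every point of $I_s(x)$ is within $\Delta_s(\Phi,x)$ of $\Phi(x)$.

To prove them, let $a$ be the largest left endpoint and $b$ the smallest right endpoint processed so far, starting from $a=0$ and $b=1$. By induction, the current interval is either $[a,b]$ or a singleton $\{p\}$ with $b\le p\le a$.

If $\Phi(x)$ lies below $I_s(x)$, their gap is at most $a-\max\Phi(x)\le\Delta_s(\Phi,x)$. This proves (i) on one side.

For (ii), suppose that $p\in I_s(x)$ exceeds $\max\Phi(x)$. Since $\Phi$ has been processed, $p>b$. Hence $p\le a$, and the same bound applies. The other side is symmetric in both cases.

**3. Relax the models and combine them.** Let $\Psi^+(x)$ be the smallest interval that contains $\Psi(x)$ and meets

$$I_{\log g(\sigma_\Psi(x))}(x),$$

where $g(\infty)=\infty$. We combine these intervals by the standard exponential-weights method for specialists, with a fixed point defining the forecast.

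Start with weights $w_\Psi(\varepsilon)=2^{-K(\Psi)}$. At $x$, let $\pi_\Psi(p)$ be the point of $\Psi^+(x)$ nearest to $p$. Define $h(x)$ as the least $p\in[0,1]$ satisfying

$$\sum_\Psi w_\Psi(x)\big(\pi_\Psi(p)-p\big)=0. \tag{6}$$

A solution exists because the left side is continuous, nonnegative at 0 and nonpositive at 1.

Write $q_\Psi=\pi_\Psi(h(x))$. After the bit $\xi$, update

$$w_\Psi(x\xi)=w_\Psi(x)\exp\frac{(h(x)-\xi)^2-(q_\Psi-\xi)^2}{2}.$$

By (6), $h(x)$ is the weighted mean of the $q_\Psi$. The function $q\mapsto e^{-(q-\xi)^2/2}$ is concave on $[0,1]$, so the total weight never increases. Thus $0<w_\Psi\le1$. Along every finite history,

$$\sum\big[(h-\xi)^2-(q_\Psi-\xi)^2\big]\le2K(\Psi)\ln2 .$$

Suppose that $P$ obeys $\Psi$, and put $p=P(1\mid x)\in\Psi^+(x)$. The conditional expectation of a summand is $(h-p)^2-(q_\Psi-p)^2$. This is at least $(h-q_\Psi)^2$, because $q_\Psi$ lies between $h$ and $p$. Therefore

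$$\mathbb E_P\sum_n\operatorname{dist}\big(h(\omega_{1:n}),\Psi^+(\omega_{1:n})\big)^2\le2K(\Psi)\ln2. \tag{7}$$

Without the relaxation, this step alone gives a predictor with $A_h(k)=O(k)$. So the linear rate is attainable when safety is not required.

**4. Expected error.** Let $K(\Psi)\le k$ and let $P$ obey $\Psi$. Put $\tau=k+\lfloor D(\omega\mid\Psi)/2\rfloor$. This bounds the score of $\Psi$ along $\omega$, and it is almost surely finite.

By (i), at each prefix $x$ of $\omega$, every point of $\Psi^+(x)$ is within $\Delta_{\log g(\tau)}(\Psi,x)$ of $\Psi(x)$. Combine (5), (7) and $\log g(\tau)\le\tau$ to obtain

$$\mathbb E_PL_h(\cdot,\Psi)\le4k\ln2+2\,\mathbb E_P\big[g(\tau)(16\tau+c)\big].$$

By (2), $P(\tau=k+j)\le4^{-j}$. Also $g(k+j)\le2^jg(k)$. The last expectation is therefore at most

$$g(k)\sum_{j\ge0}2^{-j}\big(16(k+j)+c\big)=O\big(k\,g(k)\big).$$

**5. Error on each random sequence.** Suppose that $K(\Phi)+D(\omega\mid\Phi)\le s$, and let $x$ be a prefix of $\omega$. Then $\sigma_\Phi(x)\le s\le G(s)$. We show that

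$$\operatorname{dist}\big(h(x),\Phi(x)\big)\le\Delta_{G(s)}(\Phi,x). \tag{8}$$

First suppose that $h(x)\in\Phi^+(x)$. The consensus interval used to relax $\Phi$ contains $I_\infty(x)\subseteq I_s(x)$. By (ii), its gap from $\Phi(x)$ is at most $\Delta_s(\Phi,x)$. This proves (8) in this case.

Otherwise assume, by symmetry, that $h(x)>\max\Phi^+(x)$. The term of $\Phi$ in (6) is negative, so some model $\Psi$ has a positive term. Thus

$$\max\Phi(x)<h(x)<\min\Psi^+(x).$$

- If $\sigma_\Psi(x)\ge G(s)$, then $\Psi^+(x)$ meets $I_s(x)$. Hence $h(x)<\max I_s(x)$, and (ii) gives (8).
- If $\sigma_\Psi(x)<G(s)$, use $h(x)<\min\Psi(x)$. The error is at most $\operatorname{gap}(\Phi(x),\Psi(x))$, which again gives (8).

**Conclusion.** Inequalities (5) and (8) give

$$L_h(\omega,\Phi)\le2^{G(s)}\big(16\,G(s)+c\big).$$

In particular, $h$ is safe. Together with step 4, this proves part 1 of Theorem 8. $\square$

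*For step 1: Vovk, On a randomness criterion (1987); Milovanov, arXiv:2005.03467, Lemma 1. For the aggregation in step 3: Freund–Schapire–Singer–Warmuth, Using and combining predictors that specialize (1997); Kivinen–Warmuth, Averaging expert predictions (1999); Chernov–Kalnishkan–Zhdanov–Vovk, Supermartingales in prediction with expert advice (2010).*

## Open questions

**1. Expected error for complete sources only.**

Theorem 4 assumes an expected-error bound only for computable measures. The lower bound in Theorem 8 also uses it for incomplete models. What is the optimal $W_h$ if expected error $O(k\,g(k))$ is required only for computable measures?

**2. Stronger notions of typicality.**

How much must Martin-Löf randomness be strengthened before linear expected error becomes compatible with convergence for every incomplete model?
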